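\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}

\newcommand{\bw}{\mathbf{w}}
\newcommand{\tw}{\tilde{\mathbf{w}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\tI}{\tilde{\mathbf{I}}}

\begin{document}

\title{A Short Convergence Proof\\ for Support Correlation Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
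\maketitle

\begin{abstract}
Support correlation filters (SCFs) are trained by alternating a thresholding step with a ridge regression. The main theoretical result of Zuo \textit{et al.} is that this iteration converges to a global optimum from every starting point, and does so $q$-linearly in three error measures. In this paper, we obtain both statements from one chain of three inequalities. The key fact is that each class contains a support vector, so the error cannot point along the only direction that the regression fails to contract. The proof uses no analysis of limit points and no Hoffman-type error bound. It also repairs the original rate argument, whose contraction factors we show to be exactly one. For $N$ samples, trade-off parameter $C$ and a centered data matrix of spectral norm $\sigma$, each squared error decreases by at least the fraction $1/(N(1+C\sigma^2))$ per iteration.
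\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{racking} with a support vector machine (SVM) requires a classifier to be retrained at every frame. Zuo \textit{et al.} \cite{zuo} made this affordable for densely sampled patches by splitting the squared hinge SVM into two subproblems with closed form solutions. Their guarantee has two parts: convergence to a solution from any starting point \cite[Theorem~1]{zuo}, and $q$-linear convergence in three error measures \cite[Theorem~2]{zuo}. We refer throughout to the arXiv version of January 2016.

The difficulty is the bias, which is not regularized. The regression step acts on errors through a symmetric matrix $\bT$, and the factors in \cite{zuo} are $\sqrt{\rho(\bT^2)}$ and $\sqrt{\rho(\bT)}$, where the spectral radius $\rho(\bT)$ is asserted to be less than one. However, the bias absorbs a constant shift of the regression targets at no cost. As a result $\bT\by=\by$ for the label vector $\by$, and both factors equal one. The three inequalities of \cite{zuo} thus show only that the errors do not grow, and a proof of the full claim has to find a contraction elsewhere.

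In this paper, we find it in the signs of two coordinates. The optimal auxiliary variable vanishes at one positive and one negative sample. Since the iterates are nonnegative, the error is nonnegative at both samples, whereas $\by$ has opposite signs there. The Cauchy--Schwarz inequality then keeps the error at a fixed angle from the line spanned by $\by$.

This has three consequences. First, global convergence needs no separate argument. Second, the three rate inequalities are three readings of the same chain. Third, the factor is explicit, less than one, and independent of the starting point. We assume nothing about rank, separability or strict complementarity, and we include the degenerate case in which all labels agree.

\section{Related Work and Problem Context}
Two approaches apply to the SCF iteration, one through nonexpansive maps and one through error bounds. We review them and indicate which ingredients we borrow.

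\subsection{Nonexpansive alternating schemes}
The convergence proof in \cite{zuo} shows that both steps are nonexpansive, determines their equality cases, deduces a strict decrease lemma, extracts a limit point, and checks that it is a fixed point and then a solution. The rate is treated afterwards. This pattern appears earlier in the work of Wang \textit{et al.} \cite{wyyz} on total variation reconstruction. There, an eventual linear rate comes from coordinates of the auxiliary variable that become zero after finitely many steps.

We keep the matrices of \cite{zuo} and its elementary comparisons between error measures, which we rederive. As in \cite{wyyz}, our gain comes from zero coordinates of the solution. We use only the sign of the error in those coordinates, so we need not wait for the iterates to identify them.

Repeated ridge regression was used earlier for the squared hinge loss in SVM-Maj \cite{svmmaj}. The Lagrangian SVM \cite{lsvm} has a short proof of linear convergence, but it regularizes the bias, which removes the difficulty considered here. That each class contains a support vector is a standard consequence of the SVM optimality conditions; see \cite{burges} for the use of these conditions in questions of uniqueness.

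\subsection{Error bounds for linear convergence}
Linear convergence without strong convexity is usually derived from error bounds \cite{luotseng,wanglin,nng}. Eliminating the classifier turns the SCF iteration into projected gradient descent for a singular convex quadratic on the nonnegative orthant. The shortest correct route to a linear rate that we know from the literature is therefore that of Necoara \textit{et al.} \cite[Theorem~8 and Section~5.1]{nng}. Given that a solution exists, one describes the solution set as a polyhedron, applies Hoffman's theorem \cite{hoffman}, derives quasi-strong convexity, and invokes the analysis of projected gradient descent. The result must then be transferred to the three error measures, and its factor involves a Hoffman constant. In our proof, Lemma~\ref{lem:angle} takes the place of this machinery.

More recently, H\"ausner \textit{et al.} \cite{hausner} analyze alternating minimization with quadratic coupling under an assumed quadratic growth condition. Gladin and Ibodova \cite{gladin} use active constraints to obtain growth along null directions of the Hessian, which is close in spirit to our argument. Their method is cyclic coordinate descent, their bounds depend on the size of the optimal gradient at the active constraints, and their setting excludes an unregularized bias.

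\section{Support Correlation Filtering}
We recall the model and the iteration analyzed in \cite[Appendix~A]{zuo}. The circulant structure of the data affects only the cost of a step, so we allow arbitrary data.

\subsection{Problem formulation}
Let $\bx_1,\dots,\bx_N\in\mathbb{R}^D$ be the columns of $\bX$, let $\by\in\{-1,1\}^N$, and let $C>0$. Write $\bY=\mathrm{Diag}(\by)$ and $\tw=[\bw;b]$, and let $\bU=[\bX\bY;\by^\top]$ be the matrix with columns $y_i[\bx_i;1]$. A \emph{solution} is a global minimizer of
\begin{equation}\label{eq:model}
f(\tw,\be)=\frac12\|\bw\|^2+\frac C2\|\bU^\top\tw-\one-\be\|^2,\quad \be\ge0 .
\end{equation}

\subsection{Alternating optimization}
With $\tI=\mathrm{Diag}(1,\dots,1,0)$, set
\[
\bM=\tI+C\bU\bU^\top,\qquad \bT=C\bU^\top\bM^{-1}\bU .
\]
The matrix $\bM$ is positive definite, because
\begin{equation}\label{eq:Mnorm}
\|\tw\|_M^2:=\tw^\top\bM\tw=\|\bw\|^2+C\|\bU^\top\tw\|^2
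\end{equation}
vanishes only if $\bw=\zero$ and $b\by=\zero$. Let $(\cdot)_+$ denote the entrywise positive part, which is $1$-Lipschitz. From any $(\tw^0,\be^0)$, the algorithm computes
\begin{align}
\be^{k+1}&=(\bU^\top\tw^k-\one)_+,\label{eq:estep}\\
\tw^{k+1}&=C\bM^{-1}\bU(\one+\be^{k+1}).\label{eq:wstep}
\end{align}
Each step returns the unique minimizer of $f$ in one block with the other block held fixed. Hence every solution is a fixed point of both steps.

{\flushleft\textbf{Constants.}}
Let $\sigma=\max\{\|\bX\bz\|:\|\bz\|\le1,\ \one^\top\bz=0\}$ be the spectral norm of the centered data matrix, and put
\[
\tau=\frac{C\sigma^2}{1+C\sigma^2},\qquad
\theta=1-\frac{1-\tau}{N}=1-\frac{1}{N(1+C\sigma^2)} .
\]
Both numbers lie in $[0,1)$.

\section{Convergence Analysis}\label{sec:analysis}
We show that $\bT$ contracts the orthogonal complement of $\by$, and that the error stays away from the line spanned by $\by$. The two theorems follow at once. No result from the cited papers is used.

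\subsection{The regression step}
\begin{Proposition}\label{prop:spec}
We have $\bT\by=\by$, and the eigenvalues of $\bT$ on $\by^\perp$ lie in $[0,\tau]$. Consequently $\|\bT\|=\rho(\bT)=1$, and for all $\bd\in\mathbb{R}^N$,
\begin{equation}\label{eq:spec}
\bd^\top\bT\bd\le\tau\|\bd\|^2+(1-\tau)\frac{(\by^\top\bd)^2}{N}.
\end{equation}
\end{Proposition}
\begin{proof}
The vector $\ba=[\zero;1]$ satisfies $\bU^\top\ba=\by$ and $\bM\ba=C\bU\by$, so $\bT\by=\bU^\top\ba=\by$.

Let $\bT\bd=\lambda\bd$ with $\|\bd\|=1$ and $\bd\perp\by$, and put $\bv=[\bu;\beta]=C\bM^{-1}\bU\bd$. Then $\bU^\top\bv=\lambda\bd$, so the first $D$ rows of $\bM\bv=C\bU\bd$ read $\bu=C(1-\lambda)\bX\bY\bd$. Since $\bU\bd=[\bX\bY\bd;0]$,
\[
\lambda=(\bU\bd)^\top\bv=(1-\lambda)s,\qquad s=C\|\bX\bY\bd\|^2 .
\]
As $\bY\bd$ is a unit vector orthogonal to $\one$, we have $s\le C\sigma^2$, and $\lambda=s/(1+s)\in[0,\tau]$. The remaining claims follow because $\bT$ is symmetric and $\|\by\|^2=N$.
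\end{proof}

\subsection{Optimality conditions}
\begin{Proposition}\label{prop:sv}
If both labels occur, then a solution $(\tw^*,\be^*)$ exists, and each class contains an index $i$ with $e_i^*=0$.
\end{Proposition}
\begin{proof}
On a sublevel set of $f$, both $\bw$ and $\bxi=\one+\be-\bU^\top\tw$ are bounded. The inequality $y_ib\ge1-\xi_i-y_i\bw^\top\bx_i$, used once for each label, bounds $b$, and then $\be$ is bounded too. Thus $f$ attains its minimum.

At a solution, (\ref{eq:estep}) gives $\bxi=(\one-\bU^\top\tw^*)_+\ge0$, with $e_i^*=0$ wherever $\xi_i>0$. Stationarity in $\bw$ and $b$ gives
\[
\bw^*=C\bX\bY\bxi,\qquad \by^\top\bxi=0 .
\]
If $\bxi=\zero$, then $\bw^*=\zero$ and $y_ib^*\ge1$ for both labels, which is impossible. So $\bxi$ has a positive entry, and by $\by^\top\bxi=0$ it has one in each class.
\end{proof}

\subsection{Global convergence}
\begin{Lemma}\label{lem:angle}
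For every starting point there is a solution $(\tw^*,\be^*)$ such that $\bd^k=\be^k-\be^*$ satisfies
\begin{equation}\label{eq:angle}
(\by^\top\bd^k)^2\le(N-1)\|\bd^k\|^2\qquad(k\ge1).
\end{equation}
\end{Lemma}
\begin{proof}
\emph{Both labels occur.} Take the solution of Proposition~\ref{prop:sv}. Given $k$, choose $i$ with $e_i^*=0$ and $y_i\,\by^\top\bd^k\le0$. Since $d_i^k=e_i^k\ge0$, deleting the term $y_id_i^k$ from the sum $\by^\top\bd^k$ does not decrease its absolute value. Cauchy--Schwarz on the other $N-1$ terms gives (\ref{eq:angle}).

\emph{All labels agree.} Now $\bT\one=\one$, so $\be^{k+1}=(\bT\be^k)_+$ for $k\ge1$. Let $\bp^k\ge0$ be the orthogonal projection of $\be^k$ onto $\mathbb{R}\one$, and let $r_k=\|\be^k-\bp^k\|$. Since $\bp^k=(\bT\bp^k)_+$,
\[
\|\be^{l+1}-\bp^k\|\le\|\bT(\be^l-\bp^k)\|\qquad(l\ge k).
\]
By Proposition~\ref{prop:spec}, the case $l=k$ gives $r_{k+1}\le\tau r_k$, and induction gives $\|\be^l-\bp^k\|\le r_k$ for all $l\ge k$. Hence $(\be^k)$ is Cauchy, its limit is $\be^*=t\one$ with $t\ge0$, and $\|\bp^k-\be^*\|\le r_k$. With $\tw^*=[\zero;y_1(1+t)]$ we have $f(\tw^*,\be^*)=0$, so this pair is a solution. The component $\bp^k-\be^*$ of $\bd^k$ along $\by$ is no longer than the orthogonal component $\be^k-\bp^k$, so $(\by^\top\bd^k)^2\le\frac N2\|\bd^k\|^2$. This proves (\ref{eq:angle}) for $N\ge2$. For $N=1$ we have $r_k=0$, so $\bd^k=\zero$.
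\end{proof}

\begin{Theorem}[Global convergence]\label{thm:global}
From every starting point, the iterates $(\tw^k,\be^k)$ converge to a solution $(\tw^*,\be^*)$ of (\ref{eq:model}).
\end{Theorem}
\begin{proof}
Take the solution of Lemma~\ref{lem:angle} and let $\bv^k=\tw^k-\tw^*$. Then
\begin{equation}\label{eq:chain}
\boxed{\ \|\bd^{k+1}\|^2\le\|\bU^\top\bv^k\|^2\le\tfrac1C\|\bv^k\|_M^2\le\theta\|\bd^k\|^2.\ }
\end{equation}
The first inequality follows from (\ref{eq:estep}) and the second from (\ref{eq:Mnorm}), both for $k\ge0$. The third holds for $k\ge1$: by (\ref{eq:wstep}) we have $\bv^k=C\bM^{-1}\bU\bd^k$, so $\frac1C\|\bv^k\|_M^2=(\bd^k)^\top\bT\bd^k$, which is at most $\theta\|\bd^k\|^2$ by (\ref{eq:spec}) and (\ref{eq:angle}). Since $\theta<1$, we get $\bd^k\to\zero$ and then $\bv^k\to\zero$.
\end{proof}

\subsection{$q$-linear convergence rate}
\begin{Theorem}[Convergence rate]\label{thm:rate}
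With $q=\sqrt\theta<1$, the iterates and their limit satisfy
\begin{enumerate}
\item $\|\be^{k+1}-\be^*\|\le q\|\be^k-\be^*\|$ for $k\ge1$,
\item $\|\bU^\top(\tw^{k+1}-\tw^*)\|\le q\|\bU^\top(\tw^k-\tw^*)\|$ for $k\ge0$,
\item $\|\tw^{k+1}-\tw^*\|_M\le q\|\tw^k-\tw^*\|_M$ for $k\ge0$.
\end{enumerate}
\end{Theorem}
\begin{proof}
The two ends of (\ref{eq:chain}) give 1). Joining (\ref{eq:chain}) at $k+1$ to its first two inequalities at $k$ gives
\begin{align*}
\|\bU^\top\bv^{k+1}\|^2&\le\tfrac1C\|\bv^{k+1}\|_M^2\le\theta\|\bd^{k+1}\|^2\\
&\le\theta\|\bU^\top\bv^k\|^2\le\tfrac\theta C\|\bv^k\|_M^2,
\end{align*}
which contains 2) and 3).
\end{proof}

\section{Evaluation of the Result}
The proof is complete. In this section we compare the statement with the original one and examine its sharpness and scope.

{\flushleft\textbf{Comparisons with the original theorems.}}
Theorem~\ref{thm:global} is \cite[Theorem~1]{zuo}. Since $q<1=\sqrt{\rho(\bT^2)}=\sqrt{\rho(\bT)}$, Theorem~\ref{thm:rate} implies the three inequalities of \cite[Theorem~2]{zuo}, as well as the $q$-linear convergence claimed there.

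The algorithm never reads $\be^0$, so 1) can be asserted at $k=0$ only if $\be^0$ is tied to $\tw^0$. The derivation in \cite{zuo} implicitly uses $\tw^0=C\bM^{-1}\bU(\one+\be^0)$ at that index. Under this convention $\|\bd^1\|\le\|\bT\bd^0\|\le\|\bd^0\|$, which is the original inequality. If also $\be^0\ge0$, then Section~\ref{sec:analysis} applies verbatim from $k=0$ and gives the factor $q$.

{\flushleft\textbf{Dependence on the number of samples.}}
The term $1/N$ cannot be avoided in a global one-step bound. Let $N\ge2$, $\bX=\zero$ and $\by=[1;\dots;1;-1]$. Then $\theta=1-1/N$, $b^*=1-2/N$ and $\be^*=\zero$. Starting from $b^0=1+t$ with $t\ge2$ gives
\[
\be^1=t\,[1;\dots;1;0],\qquad \be^2=(\theta t-2/N)\,[1;\dots;1;0].
\]
The error ratio tends to $\theta$ as $t\to\infty$. As $1-\theta\le2(1-q)$, the guaranteed decrease $1-q$ is within a factor of two of the best possible on this instance.

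{\flushleft\textbf{Circulant, multi-channel and kernel models.}}
Suppose the samples are all cyclic shifts of an image with channels $\bx^1,\dots,\bx^L$. The Fourier basis diagonalizes $\bX^\top\bX$, and $\one$ is the zero frequency. Hence $\sigma^2=\max_{j\ne0}\sum_l|\hat{\bx}^l(j)|^2$, where the hat denotes the unnormalized discrete Fourier transform. The rate can thus be read from quantities that the tracker already computes. A kernel model with positive semidefinite Gram matrix $\mathbf{K}$ is the case $\bX=\mathbf{K}^{1/2}$.

{\flushleft\textbf{Unlabeled samples.}}
The analysis in \cite{zuo} assumes $y_i^2=1$, but its Algorithm~1 also accepts $y_i=0$ and then uses the regression target $0$. To express this in our notation, give each such sample the label $+1$, fix $e_i=0$, and replace the $i$-th entry of $\one$ by $0$ in (\ref{eq:model}), (\ref{eq:estep}) and (\ref{eq:wstep}). If at least one such sample is present, its term $(\bw^\top\bx_i+b)^2$ bounds $b$ on sublevel sets, so a solution exists. Moreover $d_i^k=0$ gives (\ref{eq:angle}) directly. Proposition~\ref{prop:spec} and (\ref{eq:chain}) are unchanged, so both theorems hold for this variant with the same $q$.

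\section{Conclusions}
The regression step of the SCF algorithm fixes the label vector and contracts its orthogonal complement. One support vector from each class keeps the error away from the fixed direction. These two facts yield the chain (\ref{eq:chain}), which gives global convergence and all three $q$-linear estimates with an explicit factor less than one.

\end{document}
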